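\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\PPtwo}{\mathcal{P}_2(\R^d)}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Exact Derandomization and Time Invariance for Elliptic McKean-Vlasov Control with Measurable Gain}
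\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the past of the noise, or other randomness available at the initial time, can improve the value of a McKean-Vlasov control problem whose gain is only Borel measurable. We work in the strong formulation, with Markovian Lipschitz dynamics, a compact action set, controlled drift and volatility, and no common noise. Suppose that the volatility has full rank at the initial condition for every action. We prove that any control can then be replaced by one which observes only the initial state and the subsequent Brownian increments, and which produces exactly the same joint law of state and action at almost every time. The value is therefore time and law invariant without any continuity of the gain. If the volatility has full rank everywhere, the Dynamic Programming Principle holds on the Wasserstein space. In dimension one, invariance holds at every atomless initial law, however degenerate the volatility. These results follow from a theorem which removes an independent randomization from an It\^o process without changing its marginals, under a non-separation condition at time zero, or in dimension one with an atomless initial law. Counterexamples show that the one-dimensional derandomization results do not extend to the plane.
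\end{abstract}

\section{Introduction}

This paper concerns the information that a controller needs in the strong formulation of McKean-Vlasov optimal control. Given an \(m\)-dimensional Brownian motion \(B\), an initial time \(t\) and an initial state \(\xi\) in \(\R^d\), the state evolves according to
\[
dX_s=b(X_s,\Prob_{X_s},\alpha_s)\,ds+\sigma(X_s,\Prob_{X_s},\alpha_s)\,dB_s,\qquad X_t=\xi,
\]
and the value \(V(t,\xi)\) is the supremum of
\[
J(t,\xi,\alpha)=\E\bigg[\int_t^{\infty}e^{-\beta(s-t)}f(X_s,\Prob_{X_s},\alpha_s)\,ds\bigg]
\]
over open loop controls \(\alpha\). Such a control may use the Brownian path before \(t\), and any other randomness available at time \(t\). This says nothing about the future noise, but it allows the controller to toss coins. Since \(J\) is non-linear in the law, tossing coins may pay. Dynamic programming on the Wasserstein space \(\PPtwo\) requires that it does not: \(V(t,\xi)\) must be independent of \(t\) (\emph{time invariance}) and must depend on \(\xi\) only through its law (\emph{law invariance}).

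For feedback controls the difficulty does not arise, see \cite{PhamWei}. For open loop controls it has been resolved by assuming that the gain is continuous. Djete, Possama\"i and Tan \cite{DPT}, in a framework which includes common noise and path dependence, prove the Dynamic Programming Principle (DPP) for measurable gains in the weak formulation. For the general strong formulation they need regularity conditions on the gain, and remark that these ``seem unavoidable''. Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} prove law invariance for locally uniformly continuous gains; see \cite{FPR} for a recent counterpart under partial observation. Our starting point is the work of Rud\`a \cite{Ruda}, who proves time invariance for locally H\"older gains. She also gives a finite horizon example with a discontinuous cost in which forgetting the past of \(B\) strictly worsens the value. In that example the state is scalar, it starts from a point, and the volatility vanishes.

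Continuity is useful because a randomized control can be \emph{approximated} by non-randomized ones, as in \cite{Lacker,BL,Djete}. For a Borel gain an approximation is of no help, and the marginal laws must be reproduced exactly. The purification theorems of \cite{DWW,FP} are exact, but they are set in discrete time and preserve finitely many expectations. The mimicking theorems of Gy\"ongy \cite{Gyongy} and of Brunick and Shreve \cite{BS} preserve all marginals, but they produce weak solutions. When the volatility is controlled, the mimicking equation has an irregular diffusion coefficient, and such equations may have no strong solution even in the scalar, uniformly elliptic case \cite{Barlow}. Finally, by Blumenthal's zero-one law, no coin can be extracted from the Brownian increments at the initial instant.

\textbf{Our contribution:} We show that, for Lipschitz coefficients and a compact action set, continuity of the gain can be dropped in each of the following cases:
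\begin{itemize}
\item the volatility has rank \(d\) at the initial condition, for every action;
\item \(d=1\) and the volatility does not vanish at the atoms of the initial law (so nothing is required if this law is atomless);
\item \(d=1\) and \(b=c+\sigma\lambda\), with \(c\) Lipschitz and uncontrolled and \(\lambda\) bounded on bounded sets, as in portfolio problems.
\end{itemize}
In these cases the value is time and law invariant for every Borel gain which is bounded, or has quadratic growth if the discount is large enough (Theorem \ref{ThmInvariance}). In the first and third case, every flow of joint laws of state and action is generated by a control which observes only \(\xi\) and the increments of \(B\) after \(t\). If the volatility has full rank everywhere, or in the third case, we deduce the DPP on \(\PPtwo\), and we show that controls with arbitrarily short memory generate all attainable flows. We do not treat common noise. For continuous gains, \cite{DPT,CGKPR,Ruda} cover degenerate dynamics to which our results do not apply.

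The core of the paper is Theorem \ref{ThmMain}. It states that an It\^o process adapted to \(\xi\), \(B\) and an independent variable can be replaced by one adapted to \(\xi\) and \(B\) alone, with the same marginals of the state and of its coefficients, and with an arbitrarily close law on path space. The hypothesis is a non-separation condition at time zero, or else \(d=1\) with \(\xi\) atomless. As a by-product, any one-asset stochastic volatility model with positive volatility, driven by the Brownian motion of the asset and an independent noise, has the same price-volatility marginals as a complete model (Corollary \ref{CorVolatility}).

The idea is to let particles exchange their past histories when they are at the same place at the same time. This leaves the marginals unchanged, and it can be arranged so that the coin carried by a particle after the exchange is almost a function of its own initial state and Brownian path. A Baire category argument removes the word ``almost''. The tools have known origins. Pasting of paths at a common position is used in \cite{Hobson,BS}, minimax arguments over randomized stopping times are used in \cite{BCH}, and the category method comes from differential inclusions \cite{Cellina,DBP}. Ellipticity enters only through the estimate of Krylov and Safonov \cite{KS}.

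Section \ref{SecSetting} describes the control problem. Section \ref{SecDerand} presents the obstructions to derandomization and then proves the main theorem. Section \ref{SecInvariance} treats time and law invariance, and Section \ref{SecDPP} the DPP and further consequences. Two technical proofs are deferred to Appendix \ref{Appendix}.

\section{Controlled McKean-Vlasov SDEs and classes of controls}\label{SecSetting}

\subsection{Notation and probabilistic setting}

We write \(\Prob_\eta\) or \(\LL(\eta)\) for the law of a random variable \(\eta\). The space \(\PPtwo\) carries the Wasserstein distance \(W_2\), and \(\|\mu\|_2^2=\int|x|^2\mu(dx)\). The action set \(A\) is a compact subset of \(\R^N\). All filtrations are completed.

Let \((\Omega,\FF,\Prob)\) be a complete probability space with an \(m\)-dimensional Brownian motion \(B\) and an independent real random variable \(G\). Set \(\GG=\sigma(G)\) and \(\FF_t=\GG\vee\sigma(B_s:s\le t)\). In \cite{Ruda} the variable \(G\) is uniform; here it may also be constant. Write \(B^{(t)}_s=B_s-B_t\) for \(s\ge t\). For \(t\ge0\) and an \(\FF_t\)-measurable \(\xi\), we consider three classes of \(A\)-valued predictable processes:
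\begin{itemize}
\item \(\Adm\), relative to the filtration \((\FF_s)\);
\item \(\Adm_t\), relative to the filtration generated by \(\GG\) and \(B^{(t)}\);
\item \(\Adm(t,\xi)\), relative to the filtration generated by \(\xi\) and \(B^{(t)}\).
\end{itemize}
Values before time \(t\) play no role. Thus \(\Adm(t,\xi)\subseteq\Adm\), and \(\Adm(t,\xi)\subseteq\Adm_t\subseteq\Adm\) when \(\xi\) is \(\GG\)-measurable.

We use the following standard facts. A filtration generated by an initial variable and an independent Brownian motion is right-continuous (Blumenthal's law), and its predictable processes are non-anticipative Borel functions of these two inputs. If \(\eta,\eta'\) take values in Polish spaces and \(U\) is uniform and independent of \(\eta\), there is a Borel map \(h\) with \(\LL(\eta,h(\eta,U))=\LL(\eta,\eta')\). We call this the \emph{transfer lemma}, see \cite[Lemma 3.22 and Theorem 6.10]{Kallenberg}.

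\subsection{Dynamics}

\begin{assumptions}[\(\boldsymbol{H_{b,\sigma}}\)]
The maps \(b:\R^d\times\PPtwo\times A\to\R^d\) and \(\sigma:\R^d\times\PPtwo\times A\to\R^{d\times m}\) are continuous in \(a\), and Lipschitz in \((x,\mu)\) uniformly in \(a\).
\end{assumptions}

The coefficients are then jointly continuous and grow at most linearly. For \(\xi\in L^2(\FF_t;\R^d)\) and \(\alpha\in\Adm\), the equation
\begin{equation}\label{State}
dX_s=b(X_s,\Prob_{X_s},\alpha_s)\,ds+\sigma(X_s,\Prob_{X_s},\alpha_s)\,dB_s,\quad s\ge t,\qquad X_t=\xi,
\end{equation}
has a unique solution \(X^{t,\xi,\alpha}\). Its law is \(W_2\)-continuous in time, and
\(\E|X^{t,\xi,\alpha}_s|^2\le C(1+\E|\xi|^2)e^{\beta_0(s-t)}\), where \(C,\beta_0>0\) depend only on \(b\) and \(\sigma\). See \cite[Theorem 4.21]{CD} and \cite[Section 2.3]{Ruda}.

\subsection{Gain functional and value functions}

\begin{assumptions}[\(\boldsymbol{H_{f,\beta}}\)]
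The function \(f:\R^d\times\PPtwo\times A\to\R\) is Borel measurable. Either \(f\) is bounded and \(\beta>0\), or \(|f(x,\mu,a)|\le C(1+|x|^2+\|\mu\|_2^2)\) and \(\beta>\beta_0\).
\end{assumptions}

No continuity of \(f\) is assumed in any variable. The functional \(J(t,\xi,\alpha)\) of the Introduction is finite, and we set
\[
V(t,\xi)=\sup_{\alpha\in\Adm}J(t,\xi,\alpha),\quad
V_t(t,\xi)=\sup_{\alpha\in\Adm_t}J(t,\xi,\alpha),\quad
v(\Prob_\xi)=\sup_{\alpha\in\Adm(t,\xi)}J(t,\xi,\alpha).
\]
The last supremum depends only on \(\Prob_\xi\). Indeed, a control in \(\Adm(t,\xi)\) is a non-anticipative function of \((\xi,B^{(t)}_{t+\cdot})\), and this function together with \(\Prob_\xi\) determines the law of the time-shifted state and control. Hence \(v\) is a well defined function on \(\PPtwo\), which does not depend on the probability space. Time invariance and law invariance both follow from the identity \(V(t,\xi)=v(\Prob_\xi)\), which is our goal.

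\section{The Derandomization Property}\label{SecDerand}

\subsection{Preliminary considerations}

In this section \(\xi\) is any \(\R^d\)-valued random variable, \(B\) is a Brownian motion independent of \(\xi\), and the letters \(b,\sigma\) denote processes.

\begin{definition}
A \emph{randomized pair} is a process \(Z=(X,\theta)\), possibly defined on an extension of the probability space, with the following properties.
\begin{enumerate}
\item[(i)] The process \(\theta=(b,\sigma,\alpha)\) takes values in \(\R^d\times\R^{d\times m}\times\R^N\). It is predictable for the filtration \(\sigma(\xi,U,B_s:s\le t)\), where \(U\) is some variable with values in a Polish space, independent of \((\xi,B)\).
\item[(ii)] Almost surely, for all \(t\ge0\), \(\int_0^t(|b_s|+|\sigma_s|^2+|\alpha_s|)\,ds<\infty\) and
\[X_t=\xi+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s.\]
\end{enumerate}
The pair is \emph{strong} if \(U\) can be taken constant. A randomized pair \(Z'\) is a \emph{replica} of \(Z\) if \(\LL(X'_t,\theta'_t)=\LL(X_t,\theta_t)\) for almost every \(t\).
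\end{definition}

For a replica, \(\LL(X'_t)=\LL(X_t)\) for every \(t\), by continuity. The component \(\alpha\) is a mark, which will later be the control. The variable \(U\) may be the whole path of a second, independent noise. We can always take it uniform on \([0,1)\) without changing the law of \((\xi,B,Z)\). We identify coefficients which agree \(dt\otimes d\Prob\)-almost everywhere. In particular, \(\theta\) is predictable as soon as \(\int_0^\cdot\theta_s\,ds\) is adapted, since we may take the left derivative of this integral.

\subsection{Counterexamples to derandomization}

A strong replica cannot exist if the coin immediately sends the state into one of two separate regions.

\begin{lemma}\label{LemObstruction}
Let \(\Gamma_+,\Gamma_-\) be disjoint, relatively closed subsets of \((0,\infty)\times\R^d\). Let \(Z\) be a randomized pair whose graph \(\{(t,X_t):t>0\}\) almost surely lies in one of them, and let \(E\) be the event that it lies in \(\Gamma_+\). If \(Z\) has a strong replica, then \(E\in\sigma(\xi)\) up to null sets.
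\end{lemma}

\begin{proof}
Let \(Z^\circ\) be a strong replica. Almost surely \((t,X^\circ_t)\in\Gamma_+\cup\Gamma_-\) for all rational \(t>0\). By continuity and connectedness, the graph of \(X^\circ\) lies in one of the two sets. The event \(E^\circ\) that it lies in \(\Gamma_+\) is determined by any initial piece of the path. By Blumenthal's law, \(E^\circ=\{\xi\in C\}\) almost surely for some Borel set \(C\). For \(t>0\), the measures \(\Prob(E,X_t\in\cdot)\) and \(\Prob(E^\circ,X^\circ_t\in\cdot)\) both equal the restriction of \(\LL(X_t)\) to the \(t\)-section of \(\Gamma_+\). Letting \(t\downarrow0\) gives \(\Prob(E\,|\,\xi)=\ind_C(\xi)\).
\end{proof}

The simplest instance is \(d=1\), \(\xi=0\) and \(X_t=\pm t\) with a random sign, which is the mechanism of \cite[Section 3.2]{Ruda}. In the plane the same can happen when \(\xi\) has a density.

\begin{example}\label{ExTrees}
Let \(\xi\) be uniform on \([0,1)^2\). For \(x\in[0,1)^2\), let \(\gamma_x\) be the path with \(\gamma_x(0)=x\) and \(\gamma_x(2^{-n})=2^{-n}\lfloor2^nx\rfloor\) for \(n\ge0\), which is affine between these times and zero after time \(1\). Its speed is at most \(\sqrt2\). Put \(w=(\sqrt2,\sqrt3)\) and \(X_t=\gamma_\xi(t)\pm tw\), with a fair sign independent of \((\xi,B)\).

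The sets \(\Gamma_\pm=\{(t,\gamma_x(t)\pm tw):t>0,\ x\in[0,1)^2\}\) are locally finite unions of segments, hence relatively closed. They are clearly disjoint for \(t\ge1\). For \(t=2^{-n-1}s\) with \(s\in[1,2]\), we have \(2^{n+1}(\gamma_x(t)-\gamma_y(t))=z+sz'\) for some \(z,z'\in\mathbb Z^2\). An intersection would give \(z=s(2w-z')\). This is impossible, because the ratio of the coordinates of \(2w-z'\) is irrational. By Lemma \ref{LemObstruction}, there is no strong replica. \qed
\end{example}

\begin{remark}
Even in the scalar, uniformly elliptic case, two features of the definition cannot be relaxed.

First, the extra randomness must be an independent variable, and not an arbitrary enlargement of the filtration. Barlow \cite{Barlow} constructed a continuous function \(\varsigma\), bounded above and away from zero, such that \(dX=\varsigma(X)\,dB\) has a weak solution but no strong one. A strong pair with the marginals of \((X_t,0,\varsigma(X_t))\) would be a strong solution.

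Second, laws on path space cannot be reproduced exactly. If \(X=(1+\ind_{\{U<1/2\}})B\), every process with the law of \(X\) reveals a fair coin through the germ of its quadratic variation at zero. \qed
\end{remark}

\subsection{Existence of strong replicas}

We now introduce a quantitative way to exclude the situation of Lemma \ref{LemObstruction}. Given a randomized pair, put \(S_t=(t,\xi,X_t)\), with values in \(\mathcal S=[0,\infty)\times\R^d\times\R^d\). For \(0<\delta<\varepsilon\) let
\begin{equation}\label{Rho}
\rho(\delta,\varepsilon)=\sup_{\Gamma}\ \E\Big[\Prob\big(S_t\in\Gamma\ \ \forall t\in[\delta,\varepsilon]\,\big|\,\xi\big)\wedge\Prob\big(S_t\notin\Gamma\ \ \forall t\in[\delta,\varepsilon]\,\big|\,\xi\big)\Big],
\end{equation}
where \(\Gamma\) ranges over the closed subsets of \(\mathcal S\).

\begin{definition}
A randomized pair is \emph{non-separated} if \(\lim_{\delta\downarrow0}\rho(\delta,\varepsilon)=0\) for every \(\varepsilon>0\).
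\end{definition}

Since \(\rho\) is non-increasing in \(\varepsilon\), this property depends only on the behaviour of \(X\) on an arbitrarily short initial interval.

\begin{proposition}\label{PropNS}
A randomized pair is non-separated in each of the following cases.
\begin{enumerate}
\item[(i)] Almost surely there is a (random) \(K\ge1\) such that, for almost every \(t\le1/K\),
\begin{equation}\label{Ell}
|b_t|\le K,\qquad K^{-1}I_d\le\sigma_t\sigma_t^\top\le KI_d.
\end{equation}
\item[(ii)] \(d=1\) and \(b_t=c(t,X_t)+\sigma_t\lambda_t\). Here \(c\) is a Borel function, Lipschitz in \(x\) uniformly in \(t\), and \(\lambda\) is a predictable \(\R^m\)-valued process which is almost surely square integrable on some (random) initial interval.
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{Appendix}. We write \(Z^n\Rightarrow Z\) if \((\xi,B,Z^n)\) converges in law to \((\xi,B,Z)\), where \(Z\) is seen as an element of the Polish space
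\[
\ZZ=C([0,\infty);\R^d)\times L^1_{\rm loc}\times L^2_{\rm loc}\times L^1_{\rm loc}.
\]

\begin{theorem}[Exact derandomization]\label{ThmMain}
Let \(Z\) be a randomized pair. Assume that
\begin{enumerate}
\item[(a)] \(Z\) is non-separated, or
\item[(b)] \(d=1\), the law of \(\xi\) is atomless, and \(\alpha=0\).
\end{enumerate}
Then \(Z\) has a strong replica. Moreover, there are strong replicas \(Z^n\) with \(Z^n\Rightarrow Z\).
\end{theorem}

The examples above show that in (b) neither \(d=1\) nor the absence of atoms can be omitted. The rest of the section contains the proof.

\subsubsection{A category argument}

For \(z=(x,b,\sigma,\alpha)\in\ZZ\) put
\[
\|z\|=\sum_{n\ge1}2^{-n}\min\bigg\{1,\ \max_{[0,n]}|x|+\int_0^n(|b|+|\alpha|)\,dt+\Big(\int_0^n|\sigma|^2dt\Big)^{1/2}\bigg\}.
\]
The distance \(\|z-z'\|\) metrizes \(\ZZ\). Fix a dense sequence \((z_j)_{j\ge1}\) and let \(\iota(z)=(2^{-j}\|z-z_j\|)_{j\ge1}\in\ell^2\). The map \(\iota\) is bounded, \(1\)-Lipschitz, and a homeomorphism onto its image. For any \(\ZZ\)-valued random variable \(Z\), define the \emph{defect}
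\begin{equation}\label{Defect}
D(Z)=\E\big|\iota(Z)-\E[\iota(Z)\,|\,\xi,B]\big|^2=\inf_h\ \E|\iota(Z)-h(\xi,B)|^2,
\end{equation}
where \(h\) ranges over bounded continuous \(\ell^2\)-valued maps. The second expression shows that \(D\) is an upper semicontinuous function of \(\LL(\xi,B,Z)\).

\begin{lemma}\label{LemBaire}
Let \(\mathcal C\) be a class of randomized pairs which are replicas of one another. Suppose that for each \(Z\in\mathcal C\) there are \(Z^k\in\mathcal C\) with
\begin{equation}\label{Improve}
Z^k\Rightarrow Z,\qquad\limsup_{k\to\infty}D(Z^k)\le\tfrac34D(Z).
\end{equation}
Then for each \(Z\in\mathcal C\) there are strong replicas \(Z^n\Rightarrow Z\).
\end{lemma}

\begin{proof}
Let \(\mathcal K\) be the closure of \(\{\LL(\xi,B,Z):Z\in\mathcal C\}\) for weak convergence. It is a Polish space, and \(\{D<r\}\) is open in \(\mathcal K\) for each \(r>0\). This set is also dense. Indeed, a non-empty open subset of \(\mathcal K\) contains the law of an element of \(\mathcal C\), and by \eqref{Improve} we can repeatedly reduce the defect by a factor \(4/5\) without leaving the open set. By Baire's theorem, \(\{D=0\}\) is dense in \(\mathcal K\). It remains to show that each \(P\in\mathcal K\) with \(D(P)=0\) is the law of \((\xi,B,Z^\circ)\) for a strong replica \(Z^\circ\).

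Since \(D(P)=0\), we have \(P=\LL(\xi,B,Z^\circ)\) for a \(\ZZ\)-valued Borel function \(Z^\circ\) of \((\xi,B)\). Choose \(Z^n\in\mathcal C\) with \(Z^n\Rightarrow Z^\circ\). We realize them with the same \((\xi,B)\) and the same independent uniform variable \(U\). For \(h\) as in \eqref{Defect}, \(\|\iota(Z^n)-h(\xi,B)\|_{L^2}\) converges to \(\|\iota(Z^\circ)-h(\xi,B)\|_{L^2}\), which can be made arbitrarily small. Hence \(Z^n\to Z^\circ\) in probability.

It follows that \(\int_0^t\theta^\circ_s\,ds\) is measurable with respect to both \(\sigma(\xi,U,B_{\cdot\wedge t})\) and \(\sigma(\xi,B)\). Conditioning on \((\xi,B)\) shows that it is \(\sigma(\xi,B_{\cdot\wedge t})\)-measurable. So \(\theta^\circ\) is predictable for the filtration of \((\xi,B)\). Convergence in probability in \(\ZZ\) allows us to pass to the limit in the Lebesgue and stochastic integrals, and \(Z^\circ\) is a strong pair. It also gives \(\E\int\phi(t,Z^n_t)\,dt\to\E\int\phi(t,Z^\circ_t)\,dt\) for continuous \(\phi\) with compact support. The left side does not depend on \(n\), so \(Z^\circ\) is a replica.
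\end{proof}

\subsubsection{Exchange of past histories}

The next lemma says that two populations of equal mass can be stopped so that most of their members are at the same places at the same times. It is proved in Appendix \ref{Appendix}.

\begin{lemma}\label{LemMatch}
Let \(Z\) be a randomized pair, \(0<\delta<\varepsilon\), and \(L\ge1\) an integer. Let \(E,E'\in\sigma(\xi,U,B_{\cdot\wedge\delta})\) each be independent of \(\xi\) and have probability \(p\). Add two independent uniform variables \(U_1,U_2\) to the filtration at time zero. Then there are \([\delta,\varepsilon]\)-valued stopping times \(\tau,\tau'\), and events \(M\subseteq E\), \(M'\subseteq E'\), measurable at times \(\tau,\tau'\) respectively, such that
\[
\Prob(M,\,S_\tau\in\cdot)=\Prob(M',\,S_{\tau'}\in\cdot),\qquad\Prob(M)\ge p-\frac1L-L\rho(\delta,\varepsilon).
\]
\end{lemma}

\begin{proposition}\label{PropExchange}
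Every non-separated randomized pair \(Z\) has non-separated replicas \(Z^k\) such that \(Z^k\Rightarrow Z\) and \(D(Z^k)\to0\).
\end{proposition}

\begin{proof}
Take \(U\) uniform on \([0,1)\). Fix \(k\ge2\), put \(\varepsilon=1/k\) and \(L=2k^3\), and choose \(\delta<\varepsilon\) with \(L\rho(\delta,\varepsilon)\le1/(2k^3)\).

\textbf{1) Matching.} Let \(I_1=\lfloor kU\rfloor\), and let \(I_2\) be a function of \(B_\delta\) which is uniform on \(\{0,\dots,k-1\}\). We think of \(I_1\) as the label a particle has, and of \(I_2\) as the label it should receive. The events \(E_{ij}=\{I_1=i,I_2=j\}\) are independent of \(\xi\) and have probability \(k^{-2}\).

Apply Lemma \ref{LemMatch} to \((E_{ij},E_{ji})\) for every \(i<j\). The events \(E_{ij}\) are disjoint and known at time \(\delta\). We can therefore combine the stopping times into a single \([\delta,\varepsilon]\)-valued stopping time \(\tau\), with \(\tau=\delta\) on \(\{I_1=I_2\}\). For \(i\ne j\) we obtain events \(M_{ij}\subseteq E_{ij}\), measurable at time \(\tau\), such that
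\begin{equation}\label{Balance}
\Prob(M_{ij},\,S_\tau\in\cdot)=\Prob(M_{ji},\,S_\tau\in\cdot).
\end{equation}
Their union \(M\) has probability at least \(k(k-1)(k^{-2}-k^{-3})=(1-1/k)^2\).

\textbf{2) The exchange.} Consider the history at time \(\tau\) and the future noise,
\[
H=\big(S_\tau,U,U_1,U_2,B_{\cdot\wedge\tau},(\ind_{M_{ij}})_{i\ne j}\big),\qquad W=B_{\tau+\cdot}-B_\tau .
\]
Let \(Q_{ij}\) be a regular conditional law of \(H\) given \(S_\tau\) under the measure \(\Prob(\cdot\cap M_{ij})\). Using a further independent uniform variable \(U_3\), draw \(\tilde H\) from \(Q_{ji}(S_\tau,\cdot)\) on \(M_{ij}\), and set \(\tilde H=H\) outside \(M\). By \eqref{Balance},
\[
\Prob(M_{ij},\,\tilde H\in\cdot)=\Prob(M_{ji},\,H\in\cdot).
\]
Summing over \(i\ne j\) shows that \(\tilde H\) has the law of \(H\). By the strong Markov property, \(W\) is independent of \((H,U_3)\). Hence \((\tilde H,W)\) has the law of \((H,W)\).

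Every random variable \(Y\) built from \((\xi,U,U_1,U_2,B)\) has the form \(y(H,W)\), and we put \(\tilde Y=y(\tilde H,W)\). This operation preserves joint laws. By construction, almost surely,
\begin{equation}\label{Tilde}
\tilde\tau=\tau,\quad\tilde\xi=\xi,\quad\tilde X_\tau=X_\tau,\quad\tilde B_{\tau+\cdot}-\tilde B_\tau=W,\quad\tilde I_1=I_2\ \text{ on }M.
\end{equation}
Define \(Z^k_t=Z_t\) for \(t\le\tau\) and \(Z^k_t=\tilde Z_t\) for \(t>\tau\).

\textbf{3) \(Z^k\) is a non-separated replica.} We use the filtration generated by \(\xi\), \((U,U_1,U_2,U_3)\) and \(B\). On \(\{\tau\le t\}\), the restriction of \(\tilde Z\) to \([0,t]\) is a function of \((\xi,\tilde U,\tilde B_{\cdot\wedge t})\), hence of \(\tilde H\) and \((B_s-B_\tau)_{\tau\le s\le t}\). Thus \(X^k\) and \(\int_0^\cdot\theta^k_s\,ds\) are adapted.

To check the integral equation, recall that \(X_t-X_{t\wedge\tau}-\int_{t\wedge\tau}^tb_s\,ds\) is the limit in probability, as \(n\to\infty\), of
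\[
\sum_{l\ge1}\bigg(n\int_{(l-1)/n}^{l/n}\sigma_s\ind_{\{s>\tau\}}\,ds\bigg)\big(B_{\frac{l+1}n\wedge t}-B_{\frac ln\wedge t}\big).
\]
The same holds with tildes. Only increments after \(\tau\) contribute to the sum, so by \eqref{Tilde} we may then replace \(\tilde B\) by \(B\). The resulting sums converge to \(\int_0^t\sigma^k_s\ind_{\{s>\tau\}}\,dB_s\). Since \(\tilde X_\tau=X_\tau\), the process \(Z^k\) is a randomized pair.

For Borel \(\phi\ge0\), the identity \(\tilde\tau=\tau\) gives
\[
\E\int_0^\infty\phi(t,Z^k_t)\,dt=\E\int_0^\tau\phi(t,Z_t)\,dt+\E\int_{\tilde\tau}^\infty\phi(t,\tilde Z_t)\,dt=\E\int_0^\infty\phi(t,Z_t)\,dt .
\]
So \(Z^k\) is a replica. It is non-separated because it equals \(Z\) on \([0,\delta]\).

\textbf{4) The limit \(k\to\infty\).} The triple \((\xi,\tilde B,\tilde Z)\) has the law of \((\xi,B,Z)\). We have \(\sup_{t\ge0}|\tilde B_t-B_t|\le\max_{[0,1/k]}(|B|+|\tilde B|)\). Also \(Z^k-\tilde Z=(Z-\tilde Z)\ind_{[0,\tau]}\), where \(\tau\le1/k\) and \(X_0=\tilde X_0\). Hence \(\tilde B-B\to0\) and \(\|Z^k-\tilde Z\|\to0\) in probability, and \(Z^k\Rightarrow Z\).

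Given \(\eta>0\), choose a bounded continuous map \(g\) on \(\R^d\times[0,1]\times C([0,\infty);\R^m)\) with \(\|\iota(Z)-g(\xi,U,B)\|_{L^2}\le\eta\). Then also \(\|\iota(\tilde Z)-g(\xi,\tilde U,\tilde B)\|_{L^2}\le\eta\). On \(M\) we have \(|\tilde U-I_2/k|\le1/k\), by \eqref{Tilde}. The law of \((\xi,\tilde U,\tilde B)\) does not depend on \(k\), so by tightness and continuity
\[
g(\xi,\tilde U,\tilde B)-g(\xi,I_2/k,B)\to0\quad\text{in }L^2 .
\]
The variable \(g(\xi,I_2/k,B)\) is a function of \((\xi,B)\). Therefore \(\limsup_kD(Z^k)\le\eta^2\), and \(\eta\) is arbitrary.
\end{proof}

\subsubsection{Exchange at crossing times}

In case (b) the new label is read from a digit of the initial state. The meetings come from the fact that two continuous paths on the line cannot reverse their order without touching.

\begin{proposition}\label{PropCrossing}
In case (b) of Theorem \ref{ThmMain}, \(Z\) has a sequence of replicas satisfying \eqref{Improve}.
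\end{proposition}

\begin{proof}
Let \(F\) be the distribution function of \(\xi\). Then \(\zeta=F(\xi)\) is uniform, and \(\xi\) is almost surely a non-decreasing function of \(\zeta\). We work on the canonical space of \((\zeta,U,B)\), with \(U\) uniform on \([0,1)\).

\textbf{1) Two involutions.} For \(k\ge2\), let \(I_1\) be the first digit of \(U\) and \(I_2\) the second digit of \(\zeta\), in base \(k\). Let \(T_+\) replace \((I_1,I_2)\) by \((I_2,I_1)\), and let \(T_-\) replace it by \((k-1-I_2,k-1-I_1)\). Both maps leave \(B\) and the other digits unchanged. They are involutions which preserve \(\Prob\) and the filtration. For \(T=T_\pm\) write \(\tilde Y=Y\circ T\). Then
\begin{equation}\label{Order}
\tilde\zeta-\zeta=\pm(U-\tilde U)/k,
\end{equation}
and \(\tilde U\) is within \(1/k\) of a function of \(\xi\). As \(k\to\infty\), \(\tilde\xi-\xi\to0\) in probability. Moreover \((\zeta,U,\tilde U,B)\) converges in law to \((\zeta,U,U^*,B)\), where \(U^*\) is a further independent uniform variable.

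Let \(Z^*\) be obtained from \(Z\) by replacing \(U\) with \(U^*\). Then \(\E|\iota(Z)-\iota(Z^*)|^2=2D(Z)\). Put \(e=\E[\iota(Z)\,|\,\xi,B]\) and \(Y=\iota(Z)-e\). Approximate \(\iota(Z)\) and \(e\) in \(L^2\) by bounded continuous functions of \((\zeta,U,B)\) and of \((\zeta,B)\) respectively. Composition with \(T\) does not change the approximation errors, so as \(k\to\infty\):
\begin{itemize}
\item \((U,\tilde U,Z,\tilde Z)\) converges in law to \((U,U^*,Z,Z^*)\);
\item \(\tilde e-e\to0\) in \(L^2\);
\item the \(L^2\) distance from \(\tilde Y\) to the \(\sigma(\xi,B)\)-measurable variables tends to zero, and hence \(\E\langle Y,\tilde Y\rangle\to0\).
\end{itemize}

\textbf{2) The exchange.} Fix \(\eta>0\) and put \(\Delta=X-\tilde X\). Let \(\tau\) be the first zero of \(\Delta\) if there is one and \(|\Delta|<\eta\) up to that time. Let \(\tau=\infty\) otherwise. This is a stopping time, and \(\tau\circ T=\tau\). Define \(Z'=Z\) on \([0,\tau]\) and \(Z'=\tilde Z\) afterwards. Since \(\tilde X\) is an It\^o process driven by \(B\) with coefficients \(\tilde\theta\), the process \(Z'\) is a randomized pair. It is a replica of \(Z\) because \((\tau,\tilde Z)\) has the law of \((\tau,Z)\).

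We compare \(Z'\) with a simpler, non-adapted variable. Let \(\chi=\ind_{\{\tau<\infty\}}\). Let \(\hat T\) equal \(T\) on \(\{\chi=1\}\) and the identity elsewhere, and put \(\hat Z=Z\circ\hat T\). The map \(\hat T\) preserves \(\Prob\) and \(B\), and \(\xi\circ\hat T-\xi\to0\) in probability. So \(\hat Z\Rightarrow Z\) as \(k\to\infty\).

Define \(r_\eta(x)=\inf\{t:|x_t|>\eta\}\) and \(\psi_\eta(x,\theta)=\eta+\|(0,\theta\ind_{[0,r_\eta(x)]})\|\). Then \(\|Z'-\hat Z\|\le\psi_\eta(Z-\tilde Z)\). The function \(r_\eta\) is upper semicontinuous, so \(\psi_\eta\) is bounded and upper semicontinuous on \(\ZZ\). Therefore
\begin{equation}\label{Close}
\limsup_{k\to\infty}\E\|Z'-\hat Z\|\le\E\,\psi_\eta(Z-Z^*).
\end{equation}
As \(\eta\downarrow0\), \(r_\eta(X-X^*)\) decreases to \(r_0(X-X^*)\). Up to that time \(X=X^*\). Hence \(\theta=\theta^*\) there, by uniqueness of the It\^o decomposition and because \(\alpha=0\). So the right side of \eqref{Close} tends to zero with \(\eta\). The same argument shows that \(Z=Z^*\) on \(\{X=X^*\}\), whence
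\begin{equation}\label{Ceta}
c_\eta:=\E\Big[|\iota(Z)-\iota(Z^*)|^2\,;\ \sup_t|X_t-X^*_t|>\eta/2\Big]\xrightarrow{\eta\downarrow0}2D(Z).
\end{equation}

\textbf{3) Decrease of the defect.} Let \(\hat Y=Y\circ\hat T=Y+\chi(\tilde Y-Y)\). By Step 1,
\[
D(\hat Z)\le\E\big|\hat Y-\tfrac12\tilde Y\big|^2+o(1)=\tfrac54D(Z)-\E[\chi\langle\tilde Y-Y,\tilde Y\rangle]+o(1).
\]
Since \(\chi\) is \(T\)-invariant, the last expectation equals \(\frac12\E[\chi|\tilde Y-Y|^2]\). Thus
\begin{equation}\label{Gain}
D(\hat Z)\le\tfrac54D(Z)-\tfrac12\E\big[\chi\,|\iota(\tilde Z)-\iota(Z)|^2\big]+o(1).
\end{equation}
Consider the open sets of paths
\[
O_\pm=\Big\{x:\ \pm x_t>\eta/2\ \text{ and }\ \max_{[0,t]}|x|<\eta\ \text{ for some }t\Big\}.
\]
By the intermediate value theorem, \(\chi=1\) if \(\Delta\in O_+\) and \(\Delta_0\le0\), and also if \(\Delta\in O_-\) and \(\Delta_0\ge0\). By \eqref{Order}, for \(T=T_+\) we therefore have \(\chi=1\) on
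\[
\{\Delta\in O_+,\ U>\tilde U\}\cup\{\Delta\in O_-,\ U<\tilde U\}.
\]
For \(T=T_-\) the same holds with the two inequalities reversed. Both are open conditions on \((U,\tilde U,Z,\tilde Z)\). For the limit variables, \(X_0=X_0^*\) and \(U\ne U^*\) almost surely, so at least one of the two conditions holds whenever \(\sup_t|X_t-X_t^*|>\eta/2\). By the portmanteau theorem, for one of the two choices of \(T\),
\[
\liminf_{k\to\infty}\E\big[\chi\,|\iota(\tilde Z)-\iota(Z)|^2\big]\ge c_\eta/2 .
\]
With this choice, \eqref{Gain} gives \(\limsup_kD(\hat Z)\le\frac54D(Z)-\frac14c_\eta\). By \eqref{Ceta}, the right side tends to \(\frac34D(Z)\) as \(\eta\downarrow0\). Finally, \(|D(Z')^{1/2}-D(\hat Z)^{1/2}|^2\le\E\|Z'-\hat Z\|\). In view of \eqref{Close}, we obtain \eqref{Improve} for the replicas \(Z'\) by taking \(\eta_n\downarrow0\) and \(k_n\to\infty\) fast enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
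In case (a), apply Lemma \ref{LemBaire} to the class of non-separated replicas of \(Z\), using Proposition \ref{PropExchange}. In case (b), apply it to the class of all replicas of \(Z\), using Proposition \ref{PropCrossing}. The mark of each such replica vanishes, so that proposition applies to all of them.
\end{proof}

\section{Time and Law Invariance for Measurable Gains}\label{SecInvariance}

\subsection{A counterexample with degenerate volatility}

We return to the setting of Section \ref{SecSetting}. The following example shows that, with a degenerate volatility, time invariance can fail for a discounted problem with bounded gain and uncontrolled drift.

\begin{example}\label{ExValue}
Let \(d=m=2\), \(A=[0,1]\), \(\GG\) trivial, \(\xi=0\), and
\[
dX_s=e_1\,ds+\alpha_s\,dB_s,\qquad e_1=(1,0).
\]
Put \(\nu_s=\frac12\delta_{se_1}+\frac12\mathcal N(se_1,sI_2)\). Let \(f(x,\mu,a)\) equal \(1\) if \(\mu\) belongs to the closed set \(\{\nu_s:s\ge0\}\), and \(0\) otherwise. For \(t>0\), the control \(\alpha_s=\ind_{\{B^1_t>0\}}\) shows that \(V(t,0)=1/\beta\). We claim that \(V(0,0)=0\).

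Start at time \(0\). The mean of \(X_s\) is \(se_1\), so a gain at time \(s>0\) requires \(Y_s=\int_0^s\alpha_r\,dB_r\) to have law \(\frac12\delta_0+\frac12\mathcal N(0,sI_2)\). Suppose that this happens. The process \(Y\) is a planar Brownian motion run with the clock \(\Theta_s=\int_0^s\alpha_r^2\,dr\le s\). Planar Brownian motion does not return to the origin, so \(\Prob(\Theta_s>0)=\Prob(Y_s\neq0)=\frac12\). Also \(2\E\Theta_s=\E|Y_s|^2=s\). This forces \(\Theta_s=s\) on \(\{\Theta_s>0\}\), and hence \(\Theta_r=r\ind_{\{\Theta_s>0\}}\) for all \(r\le s\). The event \(\{\Theta_s>0\}\) then contradicts Blumenthal's law.

The same failure occurs when \(G\) is uniform, as in \cite{Ruda}. It suffices to add a third coordinate which stays equal to \(G\), to replace \(\nu_s\) by \(\nu_s\otimes\LL(G)\), and to argue conditionally on \(G\). \qed
\end{example}

\subsection{Invariance of the value function}

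\begin{assumptions}[\(\boldsymbol{H_\mu}\)]
The law \(\mu\in\PPtwo\) and the coefficients satisfy at least one of the following conditions.
\begin{enumerate}
\item[(E)] For \(\mu\)-almost every \(x\), the matrix \(\sigma(x,\mu,a)\) has rank \(d\) for all \(a\in A\).
\item[(S1)] \(d=1\), and \(\sigma(x,\mu,a)\ne0\) for all \(a\in A\) whenever \(x\) is an atom of \(\mu\).
\item[(S2)] \(d=1\), and \(b(x,\nu,a)=c(x,\nu)+\sigma(x,\nu,a)\lambda(x,\nu,a)\) for all \((x,\nu,a)\), where \(c\) is Lipschitz and \(\lambda\) is Borel and bounded on bounded sets.
\end{enumerate}
\end{assumptions}

The dynamics of Example \ref{ExValue} satisfy (S2) except for the dimension.

\begin{theorem}[Time and law invariance]\label{ThmInvariance}
Assume \((H_{b,\sigma})\), \((H_{f,\beta})\) and \((H_\mu)\). Let \(t\ge0\), and let \(\xi\in L^2(\FF_t;\R^d)\) have law \(\mu\). For every \(\alpha\in\Adm\) there is \(\alpha^\circ\in\Adm(t,\xi)\) such that
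\[
\LL(X^{t,\xi,\alpha^\circ}_s)=\LL(X^{t,\xi,\alpha}_s)\ \text{ for all }s\ge t,\qquad J(t,\xi,\alpha^\circ)\ge J(t,\xi,\alpha).
\]
Under (E) or (S2) we can moreover achieve
\begin{equation}\label{SameFlow}
\LL(X^{t,\xi,\alpha^\circ}_s,\alpha^\circ_s)=\LL(X^{t,\xi,\alpha}_s,\alpha_s)\quad\text{for almost every }s\ge t.
\end{equation}
In all three cases
\[
V(t,\xi)=v(\mu),
\]
and an optimal control exists in \(\Adm\) if and only if one exists in \(\Adm(t,\xi)\). If \(\xi\) is \(\GG\)-measurable, then \(V(t,\xi)=V_t(t,\xi)=V(0,\xi)\).
\end{theorem}

\begin{proof}
\textbf{1) Reduction to a randomized pair.} Put \(\Pi=(G,B_{\cdot\wedge t})\), \(W=B_{t+\cdot}-B_t\) and \(\mu_s=\LL(X^{t,\xi,\alpha}_{t+s})\). The shifted processes \(X^{t,\xi,\alpha}_{t+\cdot}\) and \(\alpha_{t+\cdot}\) are non-anticipative functions of \((\Pi,W)\), and \(W\) is independent of \((\xi,\Pi)\). By the transfer lemma, \((\xi,\Pi)\) has the law of \((\xi,h(\xi,U))\) for a Borel map \(h\), where \(U\) is uniform and independent of \((\xi,W)\).

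Replace \(\Pi\) by \(h(\xi,U)\). We obtain a randomized pair \(Z\), with initial state \(\xi\) and Brownian motion \(W\), whose state and mark have the same joint law as the shifted processes. It satisfies
\begin{equation}\label{Consistency}
\alpha_s\in A,\quad b_s=b(X_s,\mu_s,\alpha_s),\quad\sigma_s=\sigma(X_s,\mu_s,\alpha_s),\qquad ds\otimes d\Prob\text{-a.e.}
\end{equation}
Conversely, consider a strong pair which satisfies \eqref{Consistency} and has state marginals \((\mu_s)\). After shifting time back and changing its mark on a null set, it consists of a control in \(\Adm(t,\xi)\) and of the corresponding solution of \eqref{State}, by uniqueness.

\textbf{2) Cases (E) and (S2).} As \(s\downarrow0\), \((X_s,\mu_s)\to(\xi,\mu)\) almost surely. Under (E), the continuity of the coefficients and the compactness of \(A\) give condition (i) of Proposition \ref{PropNS}. Under (S2), condition (ii) holds. By Theorem \ref{ThmMain}(a), \(Z\) has a strong replica. Property \eqref{Consistency} involves only the marginals of \(Z\), so the replica inherits it. This proves \eqref{SameFlow}, and the two gains are equal.

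\textbf{3) Case (S1).} Let \(\Lambda\) be the set of atoms of \(\mu\), and replace the mark of \(Z\) by zero. Conditionally on \(\{\xi\in\Lambda\}\), the resulting pair satisfies condition (i) of Proposition \ref{PropNS}. Conditionally on \(\{\xi\notin\Lambda\}\), it satisfies condition (b) of Theorem \ref{ThmMain}. We apply that theorem on each of these events which has positive probability. Pasting the results gives a strong replica \((X^\circ,b^\circ,\sigma^\circ)\) of \((X,b,\sigma)\).

It remains to choose the control. Apply the transfer lemma under the probability \(\beta e^{-\beta s}ds\otimes d\Prob\). We get an \(A\)-valued Borel map \(\mathfrak a\) such that replacing \(\alpha_s\) by \(\mathfrak a(s,X_s,b_s,\sigma_s,u)\), with \(u\) independent and uniform, does not change the law of \((s,X_s,b_s,\sigma_s,\alpha_s)\). For each constant \(u\in[0,1]\) put
\[
\alpha^u_s=\mathfrak a(s,X^\circ_s,b^\circ_s,\sigma^\circ_s,u).
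\]
By Fubini's theorem, \((X^\circ,b^\circ,\sigma^\circ,\alpha^u)\) satisfies \eqref{Consistency} for almost every \(u\), and the average over \(u\) of the corresponding gains is \(J(t,\xi,\alpha)\). At least one such \(u\) gives a gain which is not smaller.

The remaining assertions follow from the inclusions between the classes of controls.
\end{proof}

\begin{remark}
Under \((H_\mu)\), the set of attainable flows \((\LL(X_{t+s}))_{s\ge0}\) depends only on \(\mu\). Invariance therefore extends to every criterion or constraint which depends only on this flow, such as the terminal entropy cost of \cite[Section 3.2]{Ruda}. The gap found there disappears if a non-zero constant volatility is added, or if the initial law is made atomless. \qed
\end{remark}

\section{Dynamic Programming and Further Consequences}\label{SecDPP}

\begin{corollary}[DPP for Borel gains]\label{CorDPP}
Assume \((H_{b,\sigma})\) and \((H_{f,\beta})\). Suppose that \(\sigma\) has rank \(d\) everywhere, or that (S2) holds. Then \(V(t,\xi)=v(\Prob_\xi)\) for all \(t\ge0\) and \(\xi\in L^2(\FF_t;\R^d)\). Moreover, for all \(s\ge t\), with \(X=X^{t,\xi,\alpha}\),
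\[
v(\Prob_\xi)=\sup_{\alpha\in\Adm(t,\xi)}\bigg\{\E\int_t^se^{-\beta(r-t)}f(X_r,\Prob_{X_r},\alpha_r)\,dr+e^{-\beta(s-t)}v(\Prob_{X_s})\bigg\}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{ThmInvariance} applies at every law. By uniqueness for \eqref{State}, \(J(t,\xi,\alpha)\) is the sum of the first term in braces and of \(e^{-\beta(s-t)}J(s,X_s,\alpha)\). Since \(J(s,X_s,\alpha)\le V(s,X_s)=v(\Prob_{X_s})\), we obtain the inequality \(\le\). Conversely, use \(\alpha\in\Adm(t,\xi)\) until time \(s\) and any element of \(\Adm(s,X_s)\) afterwards. This is again a control in \(\Adm(t,\xi)\), and optimizing over its second part gives the inequality \(\ge\).
\end{proof}

The past can also be forgotten repeatedly.

\begin{corollary}[Controls with short memory]
Under the assumptions of Corollary \ref{CorDPP}, fix \(t\), \(\xi\) and \(h>0\), and let \(t_k=t+kh\). For every \(\alpha\in\Adm\) there is \(\alpha^\circ\in\Adm(t,\xi)\) which satisfies \eqref{SameFlow} and has the following property. On each interval \((t_k,t_{k+1}]\), it is a non-anticipative function of \(X^{t,\xi,\alpha^\circ}_{t_k}\) and \(B^{(t_k)}\) only.
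\end{corollary}

\begin{proof}
Write \(X=X^{t,\xi,\alpha}\). Theorem \ref{ThmInvariance} at \((t_k,X_{t_k})\) gives a non-anticipative map \(a_k\) such that the control \(a_k(X_{t_k},B^{(t_k)})\) reproduces the marginals of \((X,\alpha)\) after \(t_k\). The same map does so from any other \(\FF_{t_k}\)-measurable initial state with the law of \(X_{t_k}\). Define recursively \(\alpha^\circ=a_k(X^\circ_{t_k},B^{(t_k)})\) on \((t_k,t_{k+1}]\), where \(X^\circ=X^{t,\xi,\alpha^\circ}\). By induction \(\LL(X^\circ_{t_k})=\LL(X_{t_k})\) for all \(k\), and \eqref{SameFlow} follows.
\end{proof}

The last consequence concerns the relation between stochastic and path-dependent volatility discussed in \cite{Guyon}.

\begin{corollary}[Complete models with prescribed marginals]\label{CorVolatility}
Let \(m=1\) and \(dP_t=P_t\sigma_t\,dB_t\), with \(P_0>0\) constant. Suppose that \(\sigma\) is strictly positive, has locally square integrable paths, and is predictable for the filtration generated by \(B\) and an independent c\`adl\`ag process. Then there is a model \(dP^\circ_t=P^\circ_t\sigma^\circ_t\,dB_t\), with \(P_0^\circ=P_0\) and \(\sigma^\circ>0\) predictable for the filtration of \(B\) alone, such that
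\[
\LL(P^\circ_t)=\LL(P_t)\ \text{ for all }t,\qquad\LL(P^\circ_t,\sigma^\circ_t)=\LL(P_t,\sigma_t)\ \text{ for almost every }t.
\]
The process \(P^\circ\) has the predictable representation property in its own filtration. Its law on path space can be chosen in any weak neighbourhood of the law of \(P\).
\end{corollary}

\begin{proof}
The process \(X=\log P\) has drift \(\sigma\lambda\) with \(\lambda=-\sigma/2\). Apply Proposition \ref{PropNS}(ii) and Theorem \ref{ThmMain}(a), with \(U\) the path of the independent process. A strong replica inherits the relations \(\sigma^\circ>0\) and \(b^\circ=-(\sigma^\circ)^2/2\), and we put \(P^\circ=e^{X^\circ}\). The quadratic variation of \(X^\circ\) determines \(\sigma^\circ\), and then \(B=\int dP^\circ/(\sigma^\circ P^\circ)\). So \(P^\circ\) generates the Brownian filtration, and It\^o's representation theorem applies.
\end{proof}

\appendix
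\section{Derandomization Property: technical results}\label{Appendix}

We first prove the matching lemma. A \emph{randomized stopping time} in \([\delta,\varepsilon]\) is a random probability measure on this interval whose distribution function \((R_t)\) is adapted. We use two classical results.
\begin{itemize}
\item Under the usual conditions, the set \(\mathcal T\) of randomized stopping times is convex. It is compact for the topology generated by the maps \(R\mapsto\E\int Y_t\,dR_t\), where \(Y\) is a bounded measurable process with continuous paths \cite{BC,Meyer}.
\item Let a real function on the product of a compact convex set and a convex set be affine in each variable and continuous in the first. Then the maximum over the first variable and the infimum over the second can be interchanged \cite{Fan}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{LemMatch}]
For \(R,R'\in\mathcal T\), define measures on \(\mathcal S\) by
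\[
\nu_R(\phi)=\E\Big[\ind_E\int\phi(S_t)\,dR_t\Big],\qquad\nu'_{R'}(\phi)=\E\Big[\ind_{E'}\int\phi(S_t)\,dR'_t\Big].
\]
Let \(\Phi\) be the set of continuous maps \(\mathcal S\to[0,1]\). For finite measures \(\nu,\nu'\), the total mass of \(\nu\wedge\nu'\) equals \(\inf_{\phi\in\Phi}\{\nu(\phi)+\nu'(1-\phi)\}\). The two results above give
\begin{equation}\label{Minimax}
\max_{R,R'\in\mathcal T}\ (\nu_R\wedge\nu'_{R'})(\mathcal S)=\inf_{\phi\in\Phi}\ \max_{R,R'\in\mathcal T}\big\{\nu_R(\phi)+\nu'_{R'}(1-\phi)\big\}.
\end{equation}

We bound the right side from below. Fix \(\phi\in\Phi\), and for \(l=0,\dots,L+1\) put
\[
p_l=\Prob\Big(\min_{[\delta,\varepsilon]}\phi(S_t)\ge l/L\,\Big|\,\xi\Big),\qquad q_l=\Prob\Big(\max_{[\delta,\varepsilon]}\phi(S_t)<l/L\,\Big|\,\xi\Big).
\]
Then \(q_0=p_{L+1}=0\). Taking \(\Gamma=\{\phi\ge l/L\}\) in \eqref{Rho} gives \(\E[p_l\wedge q_l]\le\rho(\delta,\varepsilon)\). Let \(\ell=\ell(\xi)\) be the largest \(l\le L\) with \(q_l\le p_l\). Then \(q_\ell\le p_\ell\) and \(p_{\ell+1}\le q_{\ell+1}\), so
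\[
\E[q_\ell+p_{\ell+1}]\le\sum_{l=1}^L\E[p_l\wedge q_l]\le L\rho(\delta,\varepsilon).
\]
Let \(R\) stop at the first time in \([\delta,\varepsilon]\) when \(\phi(S_t)\ge\ell/L\). Let \(R'\) stop at the first time when \(\phi(S_t)\le(\ell+1)/L\). In either case we stop at \(\varepsilon\) if there is no such time. Since \(E\) and \(E'\) are independent of \(\ell\),
\[
\nu_R(\phi)\ge p\,\E\Big[\frac\ell L\Big]-\E[q_\ell],\qquad\nu'_{R'}(1-\phi)\ge p\,\E\Big[1-\frac{\ell+1}L\Big]-\E[p_{\ell+1}].
\]
Hence the quantity in \eqref{Minimax} is at least \(p-1/L-L\rho(\delta,\varepsilon)\).

Now let \((R,R')\) attain the maximum on the left of \eqref{Minimax}, and put \(\pi=\nu_R\wedge\nu'_{R'}\). Define
\[
\tau=\inf\{t\in[\delta,\varepsilon]:R_t\ge U_1\},\qquad M=E\cap\Big\{U_2\le\frac{d\pi}{d\nu_R}(S_\tau)\Big\},
\]
and define \(\tau'\), \(M'\) in the same way from \(R'\), \(E'\). Both \(\Prob(M,S_\tau\in\cdot)\) and \(\Prob(M',S_{\tau'}\in\cdot)\) equal \(\pi\).
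\end{proof}

For Proposition \ref{PropNS} we need the estimate of Krylov and Safonov \cite{KS}, in the following form.

\emph{For each \(K\ge1\) there is \(c_K=c_K(d)\in(0,1)\) with the following property. Let \(Y\) be an It\^o process in \(\R^d\), started from a point \(y\) with \(|y|<1/2\), whose coefficients satisfy \eqref{Ell} at all times. Let \(\Gamma\) be a Borel subset of \(C=[1,2)\times\{|x|<1\}\) with Lebesgue measure \(|\Gamma|\ge|C|/2\). Then \(\E\int_1^2\ind_\Gamma(t,Y_t)\,dt\ge c_K\). In particular, \((t,Y_t)\) visits \(\Gamma\) with probability at least \(c_K\).}

For random coefficients this is contained in \cite[Theorem 3.5]{Krylov}. That theorem is stated for a symmetric square volatility and \(d\ge2\). The general case follows by changing the driving Brownian motion and, if \(d=1\), by adding an independent Brownian coordinate.

\begin{proof}[Proof of Proposition \ref{PropNS}]
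\textbf{(i)} For a deterministic \(K\), let \(\Omega_K\) be the event that \eqref{Ell} holds for almost every \(t\le1/K\). Then \(\Prob(\Omega_K)\to1\) as \(K\to\infty\). Wherever \eqref{Ell} fails, replace \((b_t,\sigma_t)\) by \((0,\bar\sigma)\), where \(\bar\sigma\) is a fixed matrix with \(\bar\sigma\bar\sigma^\top=I_d\). On \(\Omega_K\) this does not change \(X\) before time \(1/K\). So for \(\varepsilon\le1/K\) it changes \(\rho(\delta,\varepsilon)\) by at most \(\Prob(\Omega_K^c)\). We may therefore assume that \eqref{Ell} holds everywhere with a fixed \(K\).

Fix an integer \(n\ge1\). Put \(s_l=(1+2n^2)^l\delta\) and \(r_l=n\sqrt{s_l}\), so that \(s_{l+1}=s_l+2r_l^2\). Take \(\delta\) so small that \(s_n\le\varepsilon\wedge1\). We condition on \(\xi=x\) and consider the cylinders
\[
C_l=[s_l+r_l^2,\,s_{l+1})\times\{y:|y-x|<r_l\},\qquad l=0,\dots,n-1.
\]
By Chebyshev's inequality, \(\Prob(|X_{s_l}-x|\ge r_l/2)\le C'/n^2\), where \(C'\) depends only on \(d\) and \(K\).

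Let \(\Gamma\subseteq\mathcal S\) be closed and put \(\Gamma_x=\{(t,y):(t,x,y)\in\Gamma\}\). For each \(l\), either \(\Gamma_x\) or its complement fills at least half of \(C_l\). So one of these two sets, call it \(\Gamma'\), does so for at least \(n/2\) indices \(l\).

Let \(a_l\) be the probability that \((t,X_t)\) avoids \(\Gamma'\) during \([\delta,s_l]\). This sequence is non-increasing. If \(\Gamma'\) fills half of \(C_l\), we apply the Krylov-Safonov estimate to \(Y_t=(X_{s_l+r_l^2t}-x)/r_l\), conditionally on the past at time \(s_l\). The coefficients of \(Y\) satisfy \eqref{Ell} because \(r_l\le1\). We obtain \(a_{l+1}\le(1-c_K)a_l+C'/n^2\). Therefore
\[
a_n\le(1-c_K)^{n/2}+C'/n .
\]
This bounds one of the two conditional probabilities in \eqref{Rho}, uniformly in \(x\) and \(\Gamma\). Letting \(\delta\downarrow0\) and then \(n\to\infty\) proves the claim.

\textbf{(ii)} Let \(X'\), \(\sigma'\), \(\lambda'\) be obtained by keeping \(\xi\) and replacing \((U,B)\) with an independent copy \((U',B')\). Put \(\Delta=X-X'\). Write \(c(t,X_t)-c(t,X'_t)=\kappa_t\Delta_t\), with \(\kappa\) predictable and bounded. The process \(Y_t=e^{-\int_0^t\kappa_sds}\Delta_t\) has the same zeros as \(\Delta\), and
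\[
dY_t=e^{-\int_0^t\kappa_sds}\big[\sigma_t(dB_t+\lambda_t\,dt)-\sigma'_t(dB'_t+\lambda'_t\,dt)\big],\qquad Y_0=0 .
\]
The stopping time \(\vartheta=1\wedge\inf\{t:\int_0^t(|\lambda_s|^2+|\lambda'_s|^2)\,ds\ge1\}\) is almost surely positive. By Girsanov's theorem, \(Y_{\cdot\wedge\vartheta}\) is a continuous local martingale under an equivalent probability, hence a continuous time change of a real Brownian motion.

Fix \(\varepsilon>0\). If \(\langle Y\rangle_{\varepsilon\wedge\vartheta}=0\), then \(Y\) vanishes on \([0,\varepsilon\wedge\vartheta]\). Otherwise it has a zero in \((0,\varepsilon\wedge\vartheta]\), because Brownian zeros accumulate at the origin. In both cases \(\Delta\) has a zero in \((0,\varepsilon]\), so
\[
\Prob\big(\Delta\text{ has no zero in }[\delta,\varepsilon]\big)\to0\qquad\text{as }\delta\downarrow0 .
\]
Let \(p,q\) be the two conditional probabilities in \eqref{Rho} for a closed set \(\Gamma\). The processes \(X,X'\) are conditionally independent given \(\xi\), and they cannot meet while one stays in \(\Gamma\) and the other stays outside. Hence
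\[
\big(\E[p\wedge q]\big)^2\le\E[pq]\le\Prob\big(\Delta\text{ has no zero in }[\delta,\varepsilon]\big).
\]
The right side does not depend on \(\Gamma\), which completes the proof.
\end{proof}

\end{document}
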